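# Approximating the Optimal Commitment with Two Follower Actions: A Logarithmic Gain Is Nearly Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Conitzer and Munagala gave a factor-$\tau$ approximation of the optimal commitment in a Bayesian game with $\tau$ follower types. They also showed that factor $\tau^{1-\epsilon}$ is NP-hard, even with two follower actions. We study how much room is left between these bounds. A standard partitioning argument gives factor $O(\tau/\log\tau)$ for any fixed number of follower actions. Our main result is that this is nearly optimal already for two actions: under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves factor $\tau/(\log\tau\,(\log\log\tau)^{c})$, for some constant $c$. Under randomized Gap-ETH, any $c>2$ will do, and the factor $\lceil\tau/\log N\rceil$, where $N$ is the input length, is optimal up to a constant. These bounds hold even when the leader can obtain her best outcome against 99% of the types. The number of leader actions in the hard games is slightly superpolynomial in $\tau$.

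## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best-responds to it. If the follower's payoffs are known, linear programming finds the best announcement [6]. Often the leader knows only a distribution over several follower *types*, and one announcement must serve for all of them. This Bayesian version is the one used in security applications [20].

Uncertainty about the type matters even when the follower's decision is binary. In the game of Figure 1, he either complies ($A$) or refuses ($B$), and the leader cares only about compliance.

| | type 1, $A$ | type 1, $B$ | type 2, $A$ | type 2, $B$ |
|---|---|---|---|---|
| $U$ | (1,2) | (0,0) | (1,0) | (0,1) |
| $D$ | (1,0) | (0,1) | (1,2) | (0,0) |

**Fig. 1.** A game with two equally likely types

Type 1 complies if $U$ has probability at least $1/3$, and type 2 complies if it has probability at most $2/3$. Each pure commitment wins one type, while the uniform mixture wins both. Now suppose that there are $\tau$ types and that some mixture wins 99% of them. How many can an efficient algorithm win? We show that, under randomized ETH, the answer is $\log\tau$, up to a power of $\log\log\tau$.

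The approximability of this problem was first studied by Letchford, Conitzer and Munagala [17]. They obtained factor $\tau$ by optimizing against one type at a time. By reducing from independent set [22], they ruled out factor $\tau^{1-\epsilon}$ for two follower actions, unless P=NP. Reductions from the same graph problem were later given for pessimistic tie-breaking [7] and for followers who imitate other types [12].

The strongest earlier bound that we know of comes from combining the reduction of [17] with a theorem of Khot and Ponnuswami [16]. It excludes factor $\tau/2^{(\log\tau)^{3/4+\epsilon}}$, unless NP has randomized quasi-polynomial-time algorithms. This route cannot reach $\tau/\log\tau$. The reduction turns vertices into types, and Feige [11] approximates independent set on $\tau$ vertices within $O(\tau(\log\log\tau)^2/\log^3\tau)$. Our bound passes that barrier. Thus, under randomized ETH, commitment with two follower actions is strictly harder to approximate than independent set, when types are counted as vertices.

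Our construction uses several earlier ideas. The payoffs extend those of [17] by giving each type many leader actions of its own. Satisfying constraints from lists of labels is studied in [3, 10]. Random sampling followed by a union bound is a standard way to amplify gaps [5, 21]. Checking encoded rows against random columns is familiar from proof systems such as [2], and using a little side information to single out a codeword from a list appears in [13]. Here each type does two jobs with its one incentive constraint. It vetoes random labels, and it demands a local solution of a formula. Any $O(n)$ types, for a formula of size $n$ and a suitable constant, leave only polynomially many labels. We give a test with a linear-length encoding that is sound against lists of this size.

Section 2 fixes notation and states the results that we use. Section 3 records the upper bounds. Section 4, which is our main contribution, gives the reduction and its consequences. The longer proofs are in the appendix.

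## 2 Preliminaries

### 2.1 Notation and definitions

We follow the notation of [17]. The leader has $d$ actions and the follower has $k$. The follower's type is drawn from a known prior $P$ on a set $\Theta$ of size $\tau$. The leader's payoffs $u_l(a_l,a_f)$ are nonnegative, and the follower's payoffs are $u_f(\theta,a_l,a_f)$. The leader commits to a mixed strategy $\sigma$, and the follower best-responds, breaking ties in her favor.

Maximizing the leader's expected utility is called *Bayesian optimization for finite types (BOFT)*. We write OPT for the optimal utility and $N\ge d\tau$ for the length of the input. A factor-$\rho$ approximation returns a strategy worth at least $\mathrm{OPT}/\rho$, with probability at least $2/3$ if it is randomized. Logarithms are binary unless written $\ln$.

Our lower bounds use only *compliance games*, defined as follows:

- The prior is uniform, and the follower has two actions, $A$ and $B$.
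- The leader receives 1 if the follower plays $A$, and 0 otherwise.
- The follower's payoffs are integers between $0$ and $4\tau^2+1$.

Scaling the follower's payoffs into $[0,1]$ changes no best response.

### 2.2 Known results and techniques

A *$(\gamma,\Delta)$-formula of size $n$* is a CNF formula with $n$ clauses and at most $n$ variables. Each clause has at most three literals, and each variable occurs in at most $\Delta$ clauses. It is promised that either the formula is satisfiable, or every assignment falsifies at least $\gamma n$ clauses.

We use two standard hypotheses. Both refer to randomized algorithms with bounded error.

- *Randomized ETH.* For some $\delta>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\delta n})$. By the sparsification lemma [15], it does not matter whether $n$ counts clauses or variables.
- *Randomized Gap-ETH* [9, 18]. For some $\delta,\gamma>0$ and some $\Delta$, satisfiability of $(\gamma,\Delta)$-formulas of size $n$ cannot be decided in time $O(2^{\delta n})$. The bound on occurrences is obtained by the linear-size reduction of [19].

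To work from ETH, we need the quasi-linear PCP theorem of Dinur [8], which builds on Ben-Sasson and Sudan [4]. Together with [19], it gives the following.

**Fact 1.** *There are constants $\gamma,\Delta,c_0>0$ and a polynomial-time map with the following property. It sends each 3-CNF formula with sufficiently many clauses, say $n_0$, to an equisatisfiable $(\gamma,\Delta)$-formula of size $n$, where $n_0\le n\le n_0(\log n_0)^{c_0}$.*

### 2.3 Visualization

In a compliance game, each type complies on a halfspace of the leader's simplex. The leader seeks a point in as many of these halfspaces as possible.

This picture shows what makes two actions restrictive. A halfspace that contains a mixed strategy also contains some pure strategy in its support. Suppose that no pure strategy wins more than $t$ types, as must be the case if winning more than $t$ is to be hard. Then a strategy that wins half the types must mix over at least $\tau/(2t)$ actions. A solution to a small formula therefore has to be spread over very many actions, and their consistency has to be enforced with one inequality per type.

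## 3 Computing approximate Stackelberg strategies

The algorithm of [17] can be improved by treating the types in groups. This is the partitioning technique of Halldórsson [14], and we record it for comparison with the lower bounds.

**Theorem 1.** *For every integer $g\ge1$, BOFT has a factor-$\lceil\tau/g\rceil$ approximation that runs in time $k^g\,\mathrm{poly}(N)$. For fixed $k$, factor $\lceil\tau/\log N\rceil=O(\tau/\log\tau)$ is therefore achievable in polynomial time.*

*Proof.* Split $\Theta$ into $\lceil\tau/g\rceil$ groups of size at most $g$. For each group $S$ and each assignment $f$ of follower actions to its types, solve the following linear program: maximize $\sum_{\theta\in S}P(\theta)u_l(\sigma,f(\theta))$ over the strategies $\sigma$ to which every $f(\theta)$ is a best response for $\theta$. Return a solution with the largest objective value.

Under an optimal strategy, some group contributes at least $\mathrm{OPT}/\lceil\tau/g\rceil$, so some program has at least this value. The returned strategy earns at least its objective value, because ties favor the leader and the other types contribute nonnegatively. For the last claim, take $g=\lceil\log N\rceil$. ∎

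In particular, for fixed $k$, factor $\tau/\mathrm{polylog}\,\tau$ is achievable in quasi-polynomial time. It cannot be NP-hard unless NP has quasi-polynomial-time algorithms, which is why we assume more than P≠NP.

When almost all types can be won, sampling is faster than enumeration.

**Proposition 1.** *Let $\eta\le1/4$ and $g\le\tau/2$. In a compliance game with $\mathrm{OPT}\ge1-\eta$, a strategy that wins $g$ types can be found in randomized time $2^{4\eta g}\,\mathrm{poly}(N)$.*

*Proof.* Fix an optimal strategy and draw $g$ distinct types at random. Given the earlier draws, each one refuses that strategy with probability at most $2\eta$. So all of them comply with probability at least $(1-2\eta)^g\ge2^{-4\eta g}$. In that case one linear program finds a strategy that wins them all. Repeat $O(2^{4\eta g})$ times. ∎

## 4 Hardness with two follower actions

All our lower bounds follow from one reduction, which needs no complexity assumption.

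**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\Delta\ge1$. There are constants $C,c>0$ and a randomized algorithm with the following behavior for all sufficiently large $n$. Its input consists of a $(\gamma,\Delta)$-formula of size $n$, a number $\eta\in\{1/2,1/3,\dots,1/n\}$, and positive integers*
$$q\le n^{1/4},\qquad \tau\le 2^{cn/(q\log n)^2}.$$
*In time $2^{Cn/q}$ it outputs a compliance game with $\tau$ types such that, with probability at least $9/10$:*

- *if the formula is satisfiable, some strategy makes at least $(1-\eta)\tau$ types strictly prefer $A$;*
- *otherwise, against every strategy, $A$ is a best response for fewer than $3000n/\eta$ types.*

The conclusion does not depend on how ties are broken. The number of types can be nearly exponential in $n$, while the bound in the second case is linear in $n$. By Proposition 1, improving that bound to $o(n/\eta)$ would refute randomized Gap-ETH.

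We describe the reduction in three steps and then derive its consequences.

### 4.1 From veto systems to games

A *veto system* consists of a finite set of *labels* and, for each type $\theta$:

- a family $V_\theta$ of sets of labels, called the *views* of $\theta$;
- a set $X_\theta$ of labels that $\theta$ *vetoes*.

For $S\subseteq\Theta$, let $L(S)$ be the set of labels vetoed by no member of $S$. We call $S$ *compatible* if every $\theta\in S$ has a view contained in $L(S)$. Every subset of a compatible set is compatible.

The corresponding game has a leader action $(\theta,v)$ for each $\theta$ and each $v\in V_\theta$. We say that $\theta$ *owns* this action. A type *objects* to the action if it vetoes a label of $v$. There is also an idle action, which no type owns or objects to. The follower's payoffs are
$$u_f(\theta,a_l,A)=\begin{cases}2\tau&\text{if $\theta$ owns $a_l$,}\\0&\text{otherwise,}\end{cases}\qquad
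u_f(\theta,a_l,B)=\begin{cases}4\tau^2+1&\text{if $\theta$ objects to $a_l$,}\\1&\text{otherwise.}\end{cases}$$

**Lemma 1.** *If $S$ is nonempty and compatible, some strategy makes all types in $S$ strictly prefer $A$. Conversely, for every strategy, the set of types for which $A$ is a best response is compatible.*

*Proof.* For the first claim, choose a view $v_\theta\subseteq L(S)$ for each $\theta\in S$, and mix uniformly over the actions $(\theta,v_\theta)$. A type in $S$ gets $2\tau/|S|\ge2$ from $A$ and gets 1 from $B$.

For the converse, fix $\sigma$. Let $y_\theta$ be the probability of the actions that $\theta$ owns, and let $z_\theta$ be the probability of those to which it objects. Let $S$ be the set of types for which $A$ is a best response, and assume that it is nonempty. Each $\theta\in S$ satisfies
$$2\tau y_\theta\ge1+4\tau^2z_\theta,$$
so $y_\theta\ge1/(2\tau)$. Summing the displayed inequalities and using $\sum_\theta y_\theta\le1$ gives $\sum_{\theta\in S}z_\theta<1/(2\tau)$. Hence each $\theta\in S$ owns an action to which no member of $S$ objects. The view of that action lies in $L(S)$. ∎

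### 4.2 Choosing the views

Set
$$\lambda=\lceil\log n\rceil,\qquad b=q\lambda,\qquad h=q\lambda^2,\qquad m=\lceil n/(bh)\rceil,\qquad \beta=\gamma/(4\Delta).$$
For large $n$ we have $bh\le n$, and so
$$n\le mbh\le2n.\tag{1}$$

Fix a code $\{0,1\}^b\to\{0,1\}^{6b}$ in which distinct codewords differ in at least a quarter of the positions. A greedy search finds one in time $2^{O(b)}$. Indeed, a Hamming ball of relative radius $1/4$ has at most $2^{6bH(1/4)}\le2^{5b}$ points, where $H$ is the binary entropy.

Add unused variables until there are exactly $mbh$. Form $m$ *blocks*, each an array with $h$ rows and $6b$ columns, and distribute the variables so that each row holds $b$ of them. Rows and columns are both called *lines*. A label is a line together with a possible content: a codeword for a row, or any string in $\{0,1\}^h$ for a column.

An assignment $x$ fills the arrays by writing in each row the encoding of that row's variables. This gives one label for every line. We denote the set of these labels by $\Lambda(x)$.

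Each type obtains its views from an independent run of the following procedure.

> **DRAW VIEWS**
>
> 1. In each block, draw $20\lambda$ columns independently and uniformly.
> 2. Draw $w=\lceil122\lambda^2m/\gamma\rceil$ clauses independently and uniformly. Select the rows that hold their variables.
> 3. Output every set that consists of one label for each drawn column and one for each selected row, such that:
>    - (a) a selected row and a drawn column of the same block agree in their common cell;
>    - (b) the values decoded from the row labels satisfy all drawn clauses.

If $x$ satisfies the formula, then $\Lambda(x)$ contains a view, whatever the draws. By (1) and $w\le123\lambda^2m/\gamma$, the number of candidate sets in step 3 is at most
$$2^{20\lambda mh+3wb}\le2^{778n/(\gamma q)}.\tag{2}$$

The procedure remains sound when a line may take its label from a long list, with the choice made after all the draws are known.

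**Lemma 2.** *Suppose that the formula is unsatisfiable and $n$ is sufficiently large. For every fixed set $L$ of at most $n^3$ labels, the probability that* DRAW VIEWS *outputs a view contained in $L$ is at most $2^{1-\beta\lambda m}$.*

In most blocks, the drawn columns distinguish all the labels that $L$ offers for any one row. Choosing labels for those columns then fixes almost an entire assignment. A column label has $h$ bits, but selecting it from $L$ takes only $3\lambda$ bits. This leaves few enough assignments for the drawn clauses to refute them all. The proof is in Appendix A.

### 4.3 Choosing the vetoes

There are $s_1=mh$ rows and $s_2=6mb$ columns. For $i=1,2$, let $p_i$ be the power of $1/2$ with
$$\frac{\eta}{40s_i}<p_i\le\frac{\eta}{20s_i}.$$

> **DRAW VETOES**
>
> Each type vetoes each row label with probability $p_1$ and each column label with probability $p_2$. All choices are independent of each other and of the views.

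Let $t=3000n/\eta$, which is an integer.

**Lemma 3.** *With the parameters of Theorem 2, the following hold.*

*(a) For every fixed assignment $x$, with probability at least $9/10$, at most $\eta\tau$ types veto a label of $\Lambda(x)$.*

*(b) With probability $1-o(1)$, every set $S$ of $t$ types has $|L(S)|\le n^3$.*

If $x$ is satisfying, the types that veto nothing in $\Lambda(x)$ form a large compatible set. If the formula is unsatisfiable, any $t$ types leave so few labels that, by Lemma 2, they are very unlikely all to have a view among them. Appendix A proves Lemma 3 and completes the proof of Theorem 2.

### 4.4 Consequences for approximation

**Theorem 3.** *There is a constant $c_1$ such that, under randomized ETH, BOFT with two follower actions has no randomized polynomial-time approximation with factor*
$$\frac{\tau}{\log\tau\,(\log\log\tau)^{c_1}}.$$
*For every fixed $\eta>0$, this holds even for compliance games with $\mathrm{OPT}\ge1-\eta$.*

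Here and below, a factor only has to be achieved on sufficiently large games. Theorem 3 follows by applying Theorem 2 to the output of Fact 1, with $q$ polylogarithmic in $n$. Under Gap-ETH we can take $q$ constant, which gives sharper bounds.

**Theorem 4.** *Under randomized Gap-ETH, BOFT with two follower actions has no randomized polynomial-time approximation with either of the following factors:*

*(a) $o\big(\tau/(\log\tau\,(\log\log\tau)^2)\big)$;*

*(b) $o(\tau/\log N)$, even if it is required only on games with $\tau\ge N^{1/(\log\log N)^3}$.*

*For every fixed $\eta>0$, both statements hold even for compliance games with $\mathrm{OPT}\ge1-\eta$.*

Part (b) matches Theorem 1 up to a constant factor, on games where $\tau$ is far larger than $\log N$. Adding strictly dominated follower actions extends both theorems to every fixed $k\ge2$.

The reduction also applies to systems of linear inequalities. With unrestricted real variables, the maximum number of simultaneously satisfiable inequalities can be approximated within a factor of 2 [1]. Requiring nonnegative variables gives a very different answer.

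**Corollary 1.** *Consider the problem of satisfying as many as possible of $\tau$ given linear inequalities with a nonnegative vector. Under their respective hypotheses, the factors in Theorem 3 and Theorem 4(a) are not achievable for this problem in randomized polynomial time.*

The proofs of these three statements are in Appendix B.

## 5 Conclusion

For a fixed number of follower actions, the factor-$\tau$ algorithm of [17] can be improved by a logarithm. We showed that little more is possible, even with two actions. Under randomized ETH, the remaining gap is a power of $\log\log\tau$. Under randomized Gap-ETH it is at most of order $(\log\log\tau)^2$, and it disappears when the logarithm is taken of the input length.

Two questions remain. First, we do not know whether the optimal factor for two actions is exactly $\Theta(\tau/\log\tau)$ as a function of $\tau$ alone. Second, our games have up to $\tau^{\mathrm{poly}(\log\log\tau)}$ leader actions. The algorithms that we rule out may take time polynomial in this number, but our proofs do not cover the subclass of games with $d\le\mathrm{poly}(\tau)$.

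# APPENDIX

## A Omitted proofs from Subsections 4.2 and 4.3

**Proof of Lemma 2.** We first expose the columns. Call a block *ambiguous* if one of its rows has two distinct labels in $L$ that agree at all the drawn columns of the block. Two distinct codewords agree at all $20\lambda$ draws with probability at most $(3/4)^{20\lambda}\le2^{-8\lambda}$. There are at most $|L|^2\le2^{6\lambda}$ pairs of labels, so each block is ambiguous with probability at most $2^{-2\lambda}$.

These events are independent across blocks. Once $\beta\lambda\ge1$, the probability that more than $\beta m$ blocks are ambiguous is therefore at most
$$2^m\,2^{-2\lambda\beta m}\le2^{-\beta\lambda m}.\tag{3}$$

Fix an outcome of step 1 with at most $\beta m$ ambiguous blocks. Call a clause *clean* if none of its variables lies in an ambiguous block. By (1), at most $\beta m\cdot bh\cdot\Delta\le\gamma n/2$ clauses are not clean.

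A *column choice* $\psi$ assigns to every drawn column one of its labels in $L$. The number of column choices is at most
$$(n^3)^{20\lambda m}\le2^{60\lambda^2m}.$$
For each $\psi$, we define an assignment $x_\psi$. A row of an unambiguous block has at most one label in $L$ that agrees with $\psi$ at all the drawn columns of the block. If there is such a label, decode it to obtain the values of that row's variables. Set all remaining variables to 0.

The assignment $x_\psi$ does not depend on step 2. It falsifies at least $\gamma n$ clauses, and hence at least $\gamma n/2$ clean clauses. The probability that step 2 draws none of these is at most
$$(1-\gamma/2)^w\le e^{-\gamma w/2}\le2^{-61\lambda^2m}.$$
By a union bound, except with probability $2^{-\lambda^2m}\le2^{-\beta\lambda m}$, every $x_\psi$ falsifies some drawn clean clause.

Now suppose that a view $v\subseteq L$ exists, and let $\psi$ be its column choice. By condition (a), each selected row of an unambiguous block has in $v$ exactly the label that was used to define $x_\psi$. By condition (b), $x_\psi$ then satisfies every drawn clean clause. So such a view exists only in the exceptional event above. Adding (3) proves the lemma. ∎

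**Proof of Lemma 3.** (a) The set $\Lambda(x)$ has $s_1$ row labels and $s_2$ column labels. A type vetoes one of them with probability at most $s_1p_1+s_2p_2\le\eta/10$. Markov's inequality gives the claim.

(b) There are $E_1=s_12^b$ row labels and $E_2=s_22^h$ column labels. For large $n$, (1) gives $s_1,s_2\le n\le2^\lambda$. Hence $\log E_1\le2b$ and $\log E_2\le2h$. Using (1) again, we get $s_i\ln E_i\le24n$ for $i=1,2$. Therefore
$$p_it>\frac{75n}{s_i}\ge3\ln E_i.\tag{4}$$

Put $r=\lfloor n^3/2\rfloor$. Since $\eta\ge1/n$ and $\log\tau\le cn/\log^2n$, for large $n$ we also have
$$p_ir\ge\frac{r}{40n^2}\ge\frac n{100}\ge3\ln\tau.\tag{5}$$

Fix $t$ types and $r$ labels of kind $i$. The probability that none of these types vetoes any of these labels is at most $e^{-p_itr}$. By (4) and (5), the probability that this happens for some choice of types and labels is at most
$$\tau^tE_i^{\,r}e^{-p_itr}\le e^{-p_itr/3}=o(1).$$
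Outside these two events, every set of $t$ types leaves fewer than $r$ labels of each kind, and so fewer than $n^3$ labels in all. ∎

**Proof of Theorem 2.** Take $c=\beta/2$. Draw the views and the vetoes, and output the game of Subsection 4.1.

*Running time.* For large $n$, we have $b\le h\le n/q$, and both $n$ and $\tau$ are at most $2^{n/q}$. Thus there are $2^{O(n/q)}$ labels, and the code can be found in time $2^{O(n/q)}$. By (2), the views of each type can be enumerated in time $2^{O(n/q)}$. Drawing the vetoes and writing the payoffs takes time polynomial in these quantities. The total is at most $2^{Cn/q}$ for a constant $C$ that does not depend on $q$.

*Satisfiable formulas.* Fix a satisfying assignment $x$, and let $S$ consist of the types that veto no label of $\Lambda(x)$. Then $\Lambda(x)\subseteq L(S)$. Every type has a view inside $\Lambda(x)$, so $S$ is compatible. By Lemma 3(a), $|S|\ge(1-\eta)\tau$ with probability at least $9/10$. Lemma 1 supplies the required strategy.

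*Unsatisfiable formulas.* There is nothing to prove if $\tau<t$. Otherwise, condition on any vetoes for which the conclusion of Lemma 3(b) holds. For large $n$,
$$\beta\lambda m-1\ \ge\ \frac{\beta n}{q^2\lambda^2}-1\ \ge\ \frac{cn}{(q\log n)^2}\ \ge\ \log\tau.$$
So the bound in Lemma 2 is at most $1/\tau$.

Fix a set $S$ of $t$ types. The set $L(S)$ is determined by the vetoes and has at most $n^3$ elements. The $t$ runs of DRAW VIEWS for the members of $S$ are independent of the vetoes and of each other. By Lemma 2, $S$ is compatible with probability at most $\tau^{-t}$.

It follows that some set of $t$ types is compatible with probability at most $\binom{\tau}{t}\tau^{-t}\le1/t!$. Compatibility passes to subsets, so with overall probability $1-o(1)$ every compatible set has fewer than $t$ members. Lemma 1 completes the proof. ∎

## B Omitted proofs from Subsection 4.4

Throughout, we decrease the fixed number $\eta$ if necessary so that $1/\eta$ is an integer greater than 1. We use the following observation.

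Suppose that an algorithm achieves factor $o(\tau/n)$ on those games of Theorem 2 that have $\mathrm{OPT}\ge1-\eta$. Run the reduction, run the algorithm within its time bound, and count the types that comply with the returned strategy. Accept if there are at least $3000n/\eta$.

If the formula is satisfiable, then with probability at least $(9/10)(2/3)=3/5$ the count is $\omega(n)$, and we accept for large $n$. If it is unsatisfiable, we accept with probability at most $1/10$. A constant number of repetitions therefore decides the formula with bounded error. If the algorithm takes polynomial time, the whole procedure takes time $2^{O(n/q)}$, where the hidden constant does not depend on $q$.

**Proof of Theorem 3.** Given a 3-CNF formula with $n_0$ clauses, apply Fact 1. Then apply Theorem 2 with
$$q=\lceil(\log n)^{c_0+1}\rceil,\qquad\tau=2^{\lfloor cn/(q\log n)^2\rfloor}.$$
We have $\log\log\tau=\Theta(\log n)$, and so
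$$n=\Theta\big(\log\tau\,(\log\log\tau)^{2c_0+4}\big).$$
With $c_1=2c_0+5$, the factor in the theorem is $o(\tau/n)$. Moreover, $n/q\le n_0/\log n_0$. By the observation, a polynomial-time algorithm with that factor would decide the original formula in randomized time $2^{O(n_0/\log n_0)}$. This contradicts randomized ETH. ∎

**Proof of Theorem 4.** Let $\delta,\gamma,\Delta$ be the constants of randomized Gap-ETH, and suppose that a polynomial-time algorithm achieves (a) or (b). Apply Theorem 2 with a constant $q$ and with $\tau=2^{\lfloor cn/(q\log n)^2\rfloor}$. Add $\lceil2^{n/q}\rceil$ copies of the idle action. This affects neither conclusion of Theorem 2, and the game still has size $2^{O(n/q)}$.

Now $\log N=\Theta(n)$ and $\log\tau=\Theta(n/\log^2n)$. For large $n$, the game therefore satisfies $\tau\ge N^{1/(\log\log N)^3}$. Also $\log\tau\,(\log\log\tau)^2=\Theta(n)$, so both factors are $o(\tau/n)$.

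By the observation, we can decide $(\gamma,\Delta)$-formulas in randomized time $2^{O(n/q)}$. For a large enough constant $q$, this is $O(2^{\delta n})$, a contradiction. ∎

**Proof of Corollary 1.** Given a game from Theorem 2, introduce a variable $\xi(a_l)\ge0$ for each leader action. For each type $\theta$, write the inequality
$$\sum_{a_l}\xi(a_l)\big(u_f(\theta,a_l,A)-u_f(\theta,a_l,B)\big)\ge1.$$
The strategy that Lemma 1 builds from a compatible set $S$ satisfies the inequalities of all types in $S$. Conversely, a vector $\xi$ that satisfies some of the inequalities is nonzero. Normalizing it gives a strategy with which all the corresponding types comply.

So the maximum number of satisfiable inequalities is $\tau\cdot\mathrm{OPT}$, and every solution converts to a strategy that is at least as good. The proofs of Theorem 3 and Theorem 4(a) now apply unchanged. ∎
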